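# Bayesian Object Identification: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ritter and Gallegos that characterizes their sufficient condition for a simple variant selector to be Bayesian. The theorem asserts the equivalence of four statements. We prove three of them equivalent, and show that they imply the fourth, without additional hypotheses. The converse is false as printed, as an example with three variants and three states shows. We prove it under a positivity or a symmetry assumption, and we give a substitute for the fourth statement that is always equivalent to the others. We finally rederive the criteria based on exchangeability, including those for nondegenerate Gaussian linear models.

## 1. INTRODUCTION

This note is concerned with the following problem. Several observations $x_1,\dots,x_b$, the *variants*, are presented in unknown order, and we wish to find the one that comes from a given distribution, the *regular* variant. Let $f$ be the density of this distribution with respect to a reference measure $\rho$, and let $q_h$ be the prior probability of site $h$. The *simple selector* maximizes $q_hf(x_h)$. The Bayesian selector, by contrast, involves the joint law of all variants.

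Ritter and Gallegos [6] gave a condition, called $(\mathcal C)$ below, under which the two selectors agree. Their main theorem, Theorem 3.6, states that the existence of a reference measure satisfying $(\mathcal C)$, Statement (α), is equivalent to each of three statements (β), (γ), (δ) on the conditional laws of the observation. After two lemmas on kernels and conditional distributions, their proof runs through the cycle (α) ⇒ (β) ⇒ (δ) ⇒ (γ) ⇒ (α). It glues locally defined measures together, projects a measure onto the coordinates, and finally cancels a factor $f(x_1)$.

We use the cycle (α) ⇒ (δ) ⇒ (β) ⇒ (α) instead. In this order, each step is read off from a product of densities, and no gluing or projection is needed. We leave (γ) out of the cycle because the factor $f(x_1)$ may vanish. In fact, **(γ) does not imply the other statements in general**, so the theorem cannot be proved exactly as printed. We prove all its other assertions in their original generality, disprove this one, and repair it.

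Section 2 fixes the model. Section 3 contains the main theorem, Theorem 3.4, and the counterexample, together with proofs of the other two theorems of [6]. In Section 4 we obtain the Gaussian criteria of [6] by comparing coefficients in one quadratic polynomial. This replaces Lemmas 3.13, 4.1, and 4.3 of [6] and the matrix computations based on them. No result of [6] is assumed.

The model and the statements reproved here are due to [6]. So are the factorization in Lemma 3.2, which is their Formula (11), and the choice $\rho=P_{Z_1}/f$. Variants are applied to classification and clustering in [5] and to parameter estimation in [2]. We know of no other proof of the main theorem and of no earlier mention of the gap.

Related ideas occur in other fields. Cancelling a factor common to all sites is the basic step in the theory of weighted exchangeability [7, Lemma 3], and it yields the selection probabilities of certain multiproposal samplers [3, Theorem 2.11]. Comparison of coefficients is used in [1, Proposition E.1] to decide reversibility of a Gaussian kernel. Section 4 applies that method to $b$ variables.

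*General notation.* The state space $E$ is Polish, and $\mathcal S_b$ is the group of permutations of $1..b$. For $x\in E^b$ and $\pi\in\mathcal S_b$, we put $x_\pi=(x_{\pi(1)},\dots,x_{\pi(b)})$. The image of a measure $\nu$ under $x\mapsto x_\pi$ is $\nu_\pi$, and $\nu$ is *exchangeable* if $\nu_\pi=\nu$ for all $\pi$. For a Markov kernel $K$, the measure $\rho(dx)K(x,dy)$ is written $\rho\otimes K$. Densities are taken finite and nonnegative, and $u\nu$ is the measure with $\nu$-density $u$. It is σ-finite if $\nu$ is. A function $f$ on $E$ defines the functions
$$f_h(x)=f(x_h),\qquad x\in E^b,\ h\in1..b.$$
The normal law $N(m,V)$ has Lebesgue density $n(m,V)$.

## 2. THE BAYESIAN SELECTOR AND THE SIMPLE SELECTOR

### 2.1. The Model

Let $b\ge2$ and let $Z=(Z_1,\dots,Z_b)$ be a random element of $E^b$ whose first entry is the regular variant. We observe $X=Z_T$, where $T$ is a random permutation independent of $Z$. The regular variant occupies the site $H=T^{-1}(1)$. As in [6], all probabilities $q_h=P[H=h]$ are assumed positive. Put $Q_h=P[X\in\cdot\mid H=h]$. By independence,
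$$Q_h=\sum_{\pi(h)=1}P[T=\pi\mid H=h]\,(P_Z)_\pi. \tag{1}$$
In particular, the $h$th marginal of $Q_h$ is $P_{Z_1}$. The *Bayesian selector* is the set
$$BS(x)=\operatorname*{argmax}_h P[H=h\mid X=x],$$
defined for $P_X$-a.a. $x$.

### 2.2. Definition: Simple Selector

A *reference measure* is a σ-finite measure $\rho\gg P_{Z_1}$ on $E$, taken together with a version $f$ of $dP_{Z_1}/d\rho$. Let $\mathcal P(x)=\{h: f(x_h)>0\}$. Where this set is nonempty, the *simple selector* is
$$SS^\rho(x)=\operatorname*{argmax}_{h\in\mathcal P(x)}q_hf(x_h).$$

## 3. CRITERIA FOR OPTIMALITY

### 3.1. Notation

Since $E$ is Polish, $P_Z=P_{Z_1}\otimes K$ for some Markov kernel $K$ from $E$ to $E^{b-1}$. Given a reference measure $\rho$, we imitate (1) and put
$$\rho_h=\sum_{\pi(h)=1}P[T=\pi\mid H=h]\,(\rho\otimes K)_\pi. \tag{2}$$
Let $\mu$ be any σ-finite measure dominating all measures $(\rho\otimes K)_\pi$, for instance their sum. Let $D_h=d\rho_h/d\mu$; this is the function $D^\rho(\cdot,h)$ of [6]. The following two conditions on a point $x$ are considered there.

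$(\mathcal M)$ Every $h\in SS^\rho(x)$ maximizes $D_h(x)$ over $\mathcal P(x)$.

$(\mathcal C)$ The numbers $D_h(x)$, $h\in\mathcal P(x)$, are all equal.

### 3.2. Lemma

*For every reference measure and every $h$, we have $Q_h=f_hD_h\,\mu$.*

*Proof.* We have $P_Z=f_1(\rho\otimes K)$. If $\pi(h)=1$, then $x\mapsto x_\pi$ moves the first coordinate to site $h$, so that $(P_Z)_\pi=f_h(\rho\otimes K)_\pi$. Now (1) and (2) give $Q_h=f_h\rho_h=f_hD_h\mu$. ∎

The next result, Theorem 3.4 of [6], explains the interest of the two conditions.

### 3.3. Theorem

*Condition $(\mathcal C)$ implies $(\mathcal M)$. For $P_X$-a.a. $x$, Condition $(\mathcal M)$ implies $SS^\rho(x)=BS(x)$.*

*Proof.* The first claim is clear. Put $a_h=q_hf_h$. By Lemma 3.2, $p=\sum_ha_hD_h$ is the $\mu$-density of $P_X$. Hence $p>0$ $P_X$-a.s., and the posterior probability of site $h$ is $a_hD_h/p$.

Fix $x$ with $p(x)>0$. Then $\mathcal P(x)$ is nonempty, and the maxima $a^*$ and $D^*$ of $a_h$ and $D_h$ over this set are positive. For all $h$,
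$$a_hD_h\le a_hD^*\le a^*D^*.$$
If $h\notin SS^\rho(x)$, the second inequality is strict. If $h\in SS^\rho(x)$, both are equalities by $(\mathcal M)$. ∎

We now turn to the main theorem, Theorem 3.6 of [6]. Call a measurable function $f:E\to[0,\infty)$ a *weight* if $f>0$ $P_{Z_1}$-a.s. The four statements in question are the following.

(α) For some reference measure $\rho$, Condition $(\mathcal C)$ holds $\mu$-a.e.

(β) For some weight $f$,
$$f_hQ_k=f_kQ_h\quad\text{for all }h,k. \tag{3}$$

(γ) For some weight $f$,
$$f_hQ_1=f_1Q_h\quad\text{for all }h. \tag{4}$$

(δ) For some σ-finite measure $\nu$ on $E^b$ and some measurable $g:E\to[0,\infty)$, we have $Q_h=g_h\nu$ for all $h$.

Following [6], we call $T$ *regular* if $P[T=\pi]$ is a function of $\pi^{-1}(1)$. This is automatic for $b=2$. We call $Z$ *exchangeable conditional on $Z_1$* if $(P_Z)_\pi=P_Z$ whenever $\pi(1)=1$.

### 3.4. Theorem

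(a) *Statements (α), (β), and (δ) are equivalent, and they imply (γ).*

(b) *The same function serves in all these implications: $f=g=dP_{Z_1}/d\rho$.*

(c) *Statement (γ) implies the other three, again with the same function, in each of the following cases.*

- (A) *$f(X_1)>0$ a.s. This holds, in particular, if $f>0$ everywhere or if $P_{Z_i}\ll P_{Z_1}$ for all $i$.*
- (B) *$T$ is regular, or $Z$ is exchangeable conditional on $Z_1$.*

*Proof.* (α) ⇒ (δ). Put $D=\max_hD_h1_{\{f_h>0\}}$. By $(\mathcal C)$, we have $f_hD_h=f_hD$ $\mu$-a.e. Lemma 3.2 gives $Q_h=f_h\nu$ with $\nu=D\mu$.

(δ) ⇒ (β). We have $g_hQ_k=g_hg_k\nu=g_kQ_h$. The function $g$ is a weight, since $P_{Z_1}[g=0]=Q_1[g_1=0]=0$.

(β) ⇒ (α). The measure $\rho=(1_{\{f>0\}}/f)P_{Z_1}$ is σ-finite, and $f\rho=P_{Z_1}$. By Lemma 3.2, Equation (3) reads
$$f_hf_k\,(D_k-D_h)=0\quad\mu\text{-a.e.},$$
which is $(\mathcal C)$.

Since (4) is the case $k=1$ of (3), this proves (a) and (b).

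(c) In Case (A), $f_1>0$ $Q_h$-a.s. for every $h$. Dividing (4) by $f_1$ gives (δ) with $g=f$ and $\nu=(1_{\{f_1>0\}}/f_1)Q_1$.

In Case (B), either the coefficients or the measures in the sum (1) are all equal. So $Q_h$ is the arithmetic mean of the laws $(P_Z)_\pi$ with $\pi(h)=1$. If $1,h,k$ are distinct, swapping coordinates $1$ and $k$ therefore carries $Q_1$ to $Q_k$ and fixes $Q_h$. This swap turns (4) into (3). The remaining instances of (3) are trivial or coincide with (4). ∎

Some hypothesis is needed in Part (c).

### 3.5. Example

Let $b=3$ and $E=\{u,v,o\}$, and write triples as words. Let $Z$ take the values $uvo$, $vuo$, $vou$ with probabilities $\frac26,\frac16,\frac36$. Independently, let $(T(1),T(2),T(3))$ take the values $123$, $132$, $213$, $231$ with probabilities $\frac14,\frac14,\frac13,\frac16$. Then $(q_1,q_2,q_3)=(\frac12,\frac13,\frac16)$, and (1) yields the following table.

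| $x$ | $uvo$ | $vuo$ | $uov$ | $vou$ | $ovu$ | $ouv$ |
|---|---|---|---|---|---|---|
| $6Q_1$ | 1 | 2 | 1 | 2 | 0 | 0 |
| $6Q_2$ | 1 | 2 | 0 | 0 | 3 | 0 |
| $6Q_3$ | 0 | 0 | 1 | 2 | 0 | 3 |

The function $f=1_{\{u,v\}}$ is a weight. In the order of the columns,
$$6f_2Q_1=(1,2,0,0,0,0)=6f_1Q_2,\qquad 6f_3Q_1=(0,0,1,2,0,0)=6f_1Q_3.$$
Thus (γ) holds.

On the other hand, for an arbitrary function $f$, the equation $f_2Q_3=f_3Q_2$ at the point $ouv$ forces $f(u)=0$. Since $P[Z_1=u]=\frac13$, no weight satisfies (3). Hence (α), (β), and (δ) all fail.

In fact, no simple selector is Bayesian here. We have $BS(uvo)=\{1\}$ and $BS(ouv)=\{3\}$. Agreement at these two points would require $3f(u)\ge2f(v)$ and $f(v)\ge2f(u)$, which is impossible for $f(u)>0$.

The step that fails in [6] is the cancellation of $f(x_1)$ leading to their Formula (13).

### 3.6. Remarks

(a) Statement (γ) becomes equivalent to the others, without any hypothesis, if Site 1 is replaced with the average over all sites. With $s=\sum_kq_kf_k$, the amended statement is:

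(γ\*) For some weight $f$, we have $f_hP_X=sQ_h$ for all $h$.

Indeed, multiplying (3) by $q_k$ and summing over $k$ gives (γ\*). Conversely, $s\ge q_hf_h>0$ $Q_h$-a.s., so division by $s$ gives (δ) with the explicit measure $\nu=(1_{\{s>0\}}/s)P_X$.

(b) In [6], the function in (β) and (γ) may be negative on a $P_{Z_1}$-null set. This is no more general, since taking positive parts in (3) or (4) replaces $f$ with $f^+$.

(c) The reference measure in (α) can be chosen so that *every* version of the density works. In the proof of (β) ⇒ (α), add $1_{\{f=0\}}\sum_iP_{Z_i}$ to $\rho$. The function $f$ remains a density of $P_{Z_1}$. Let $N$ be a null set of the new measure. Then $Q_k[x_h\in N,\ f_h=0]=0$, because $X_h$ is one of the $Z_i$. Moreover, by (3) and $P_{Z_1}(N)=0$,
$$\int_{\{x_h\in N\}}f_h\,dQ_k=\int_{\{x_h\in N\}}f_k\,dQ_h=0.$$
Hence $Q_k[x_h\in N]=0$ for all $h,k$. Changing $f$ on $N$ therefore preserves (3), and $(\mathcal C)$ follows as before.

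It remains to treat Theorem 3.12 of [6]. By (2), we have $\rho_h(dx)=\rho(dx_h)K_h(x_h,d(x_i)_{i\ne h})$, where $K_h$ is the corresponding mixture of copies of $K$ with reordered output coordinates.

### 3.7. Theorem

*Let $\rho$ be a reference measure. Condition $(\mathcal C)$ holds $\mu$-a.e. if the measures $\rho\otimes K_h$, $h\in1..b$, coincide and are exchangeable. It also holds $\mu$-a.e. if $\rho\otimes K$ is exchangeable.*

*Proof.* The measure $\rho_h$ arises from $\rho\otimes K_h$ by a permutation of coordinates, so it equals $\rho\otimes K_h$ in the first case. In the second case it equals $\rho\otimes K$ by (2). In both cases, $\rho_1=\dots=\rho_b$, and so $D_1=\dots=D_b$ $\mu$-a.e. ∎

## 4. VARIANTS FROM A GAUSSIAN LINEAR MODEL

We now derive Proposition 4.4 and Corollary 4.5 of [6]. Let $E=\mathbb R^d$ and
$$K(y,\cdot)=N(\mathbf m+\mathbf Sy,\mathbf V),\qquad y\in\mathbb R^d,$$
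with $\mathbf V$ positive definite of order $(b-1)d$. We index blocks by $2..b$. We say that $K$ has *block form* if $\mathbf m$, $\mathbf S$, and $\mathbf V$ are invariant under permutations of these indices. This means that all blocks of $\mathbf m$ equal some $m$, all blocks of $\mathbf S$ equal some $S$, and $\mathbf V$ has diagonal blocks $V$ and off-diagonal blocks $U=U^T$.

### 4.1. Proposition

(a) *There is a nonzero σ-finite measure $\rho$ with $\rho\otimes K$ exchangeable if and only if $K$ has block form and*
$$SV\text{ is symmetric (if }b=2),\qquad U=S(V-U)\ \text{ (if }b\ge3). \tag{5}$$
*The measure $\rho$ is then unique up to a factor, with Lebesgue density proportional to*
$$\exp\Big(-\tfrac12\big\{(y-m)^TV^{-1}(y-m)-(m+Sy)^TV^{-1}(m+Sy)\big\}\Big). \tag{6}$$

(b) *If these conditions hold and $Z_1$ has a Lebesgue density, then $(\mathcal C)$ holds Lebesgue-a.e. for this $\rho$.*

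*Proof.* Let $\kappa(x)$ be the density of $K(x_1,\cdot)$ at $(x_2,\dots,x_b)$. Suppose that $\rho\ne0$ and that $\rho\otimes K$ is exchangeable. Then $\rho$ equals the second marginal of $\rho\otimes K$ and so has a Lebesgue density $r$. Almost everywhere,
$$r(x_1)\kappa(x)=r(x_2)\kappa(x_2,x_1,x_3,\dots,x_b).$$
By Fubini's theorem, we may fix $x_2,\dots,x_b$ with $r(x_2)>0$ such that this holds for a.a. $x_1$. Hence $r$ has a positive continuous version. The question is therefore whether $\log\kappa$ can be made symmetric by adding a continuous function $\log r(x_1)$.

Define blocks by $(J_{ij})_{i,j\ge2}=\mathbf V^{-1}$, $(J_{i1})_{i\ge2}=-\mathbf V^{-1}\mathbf S$, and $(\eta_i)_{i\ge2}=\mathbf V^{-1}\mathbf m$. With some polynomial $w$,
$$\log\kappa(x)=w(x_1)+\sum_{i\ge2}\big(\eta_i^Tx_i-\tfrac12x_i^TJ_{ii}x_i\big)-\sum_{i>j}x_i^TJ_{ij}x_j.$$
Such a sum of one-variable terms and bilinear forms is symmetric if and only if the one-variable terms agree up to constants and the bilinear forms are symmetric and equal. (For necessity, set all variables but one, and then all but two, equal to zero.) Only the term in $x_1$ is at our disposal. So $r$ exists if and only if
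$$\eta_2=\dots=\eta_b,\qquad J_{22}=\dots=J_{bb}=B,\qquad J_{ij}=C=C^T\quad(i>j\ge1) \tag{7}$$
for some matrices $B,C$, and it is then unique up to a factor.

Condition (7) makes $\mathbf V^{-1}$, $\mathbf V^{-1}\mathbf m$, and $\mathbf V^{-1}\mathbf S$ invariant under permutations of $2..b$. This invariance is equivalent to block form, which we now assume.

If $b=2$, all that remains of (7) is the symmetry of $V^{-1}S$, that is, of $SV=V(V^{-1}S)V$.

If $b\ge3$, then $\mathbf V^{-1}$ has diagonal blocks $B$ and symmetric off-diagonal blocks $C$. With $R=B+(b-2)C$, we have $J_{i1}=-RS$, and all that remains of (7) is $C+RS=0$. An off-diagonal block of $\mathbf V^{-1}\mathbf V=I$ reads $C(V-U)+RU=0$, whence
$$(C+RS)(V-U)=R\,\big(S(V-U)-U\big).$$
Both $R$ and $V-U$ are positive definite: test $\mathbf V^{-1}$ on $(y,\dots,y)$ and $\mathbf V$ on $(y,-y,0,\dots,0)$. Thus $C+RS=0$ is equivalent to (5).

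Finally, integrating the symmetric function $r(x_1)\kappa(x)$ over $x_3,\dots,x_b$ and comparing the points $(y,0)$ and $(0,y)$, we find
$$r(y)\,n(m+Sy,V)(0)=r(0)\,n(m,V)(y).$$
This gives (6). Part (b) is Theorem 3.7 with $\mu$ equal to Lebesgue measure. ∎

### 4.2. Corollary

*Let $Z$ be normal with mean $(m_1,m_2,\dots,m_2)$ and nonsingular covariance matrix $\mathbf W$. For $i,j\ge2$, $i\ne j$, let*
$$\operatorname{Var}Z_1=W,\quad\operatorname{Var}Z_i=M,\quad\operatorname{Cov}(Z_i,Z_1)=G,\quad\operatorname{Cov}(Z_i,Z_j)=L.$$
*If $b=2$, assume that $GW^{-1}(M-GW^{-1}G^T)$ is symmetric. If $b\ge3$, assume that $GW^{-1}(M+G^T)=(I+GW^{-1})L$.*

*Then $SS^\rho=BS$ Lebesgue-a.e. for an absolutely continuous reference measure $\rho$, with respect to which $Z_1$ has the density*
$$f(y)=\exp\big(-\tfrac12y^T(A-B)y+m_1^T(A-C)y+m_2^T(C-B)y\big).$$
*Here $A$, $B$, $C$ are the blocks $(1,1)$, $(2,2)$, $(2,1)$ of $\mathbf W^{-1}$.*

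*Proof.* By the formula for conditional normal laws [4, Theorem 3.2.4], $K$ may be taken of block form with
$$S=GW^{-1},\quad m=m_2-Sm_1,\quad V=M-SG^T,\quad U=L-SG^T.$$
The hypothesis is then (5). Since $P_X$ is equivalent to Lebesgue measure, Proposition 4.1 and Theorem 3.3 give $SS^\rho=BS$ a.e., with $f=n(m_1,W)/r$. Scale $\rho$ so that $f(0)=1$.

The density of $Z$ is $\varphi(x)=n(m_1,W)(x_1)\kappa(x)$. By (7), all off-diagonal blocks of $\mathbf W^{-1}$ thus equal $C=C^T$, and all its diagonal blocks but the first equal $B$. Since $\varphi(x)/f(x_1)=r(x_1)\kappa(x)$ is symmetric,
$$\log f(y)=\log\frac{\varphi(y,0,0,\dots,0)}{\varphi(0,y,0,\dots,0)}=-\tfrac12y^T(A-B)y+(\xi_1-\xi_2)^Ty.$$
Here $\xi_1=Am_1+(b-1)Cm_2$ and $\xi_2=Cm_1+Bm_2+(b-2)Cm_2$ are the first two blocks of $\mathbf W^{-1}\mathbb EZ$. Their difference is $(A-C)m_1+(C-B)m_2$. ∎

## REFERENCES

1. R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet, Scalable Metropolis–Hastings for exact Bayesian inference with large datasets, arXiv:1901.09881, 2019.
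2. M. T. Gallegos and G. Ritter, Parameter estimation under ambiguity and contamination with the spurious model, *J. Multivariate Anal.* **97** (2006), 1221–1250.
3. N. E. Glatt-Holtz, A. J. Holbrook, J. A. Krometis, and C. F. Mondaini, Parallel MCMC algorithms: Theoretical foundations, algorithm design, case studies, arXiv:2209.04750, 2022.
4. K. V. Mardia, J. T. Kent, and J. M. Bibby, "Multivariate Analysis," Academic Press, London, 1979.
5. G. Ritter, Classification and clustering of objects with variants, *in* "Data Analysis: Scientific Modeling and Practical Application" (W. Gaul, O. Opitz, and M. Schader, Eds.), pp. 41–50, Springer, Heidelberg, 2000.
6. G. Ritter and M. T. Gallegos, Bayesian object identification: Variants, *J. Multivariate Anal.* **81** (2002), 301–334.
7. R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas, Conformal prediction under covariate shift, arXiv:1904.06019, 2019.
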